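\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=.8in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ov}{\mathscr{O}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Universality and a phase transition for the stability of conditioned outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the diagonal overlap, or squared condition number, of an outlier of $A+X$. Here $A$ is a bounded deterministic matrix of any rank, $X$ has i.i.d.\ entries, and the sum is conditioned to have an eigenvalue at or near a point $z$ outside the bulk.
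\begin{enumerate}
\item For complex Ginibre noise, under a gap condition on the singular values of $z-A$, the inverse overlap concentrates around an explicit function of $(A,z)$. This function contains the two limits found by Dubach, Fares and Thomas. For a rank-one Hermitian spike $t>1$ it has a phase transition, and the overlap diverges at one point outside the unit disk.
\item The same limit holds for sharp sub-Gaussian entries, such as random signs, conditioned on the typically exponentially rare event that a small disk contains an eigenvalue. This requires a macroscopic gap, a finite limiting overlap and, in one of the two phases, delocalized singular vectors. For real entries, $A$ and $z$ are real.
\end{enumerate}
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The sensitivity of a simple eigenvalue $\la$ of a matrix $M$ to perturbations is governed by its diagonal overlap
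$$
\Ov=|\ip{v}{u}|^{-2},\qquad Mu=\la u,\quad v^*M=\la v^*,\quad \|u\|=\|v\|=1 .
$$
For a complex Ginibre matrix $G$ of size $N$, this quantity has order $N$ in the bulk and $\sqrt N$ at the edge \cite{CM,BD,Fy18}, and its limit laws there are universal \cite{Osman}. Dubach, Fares and Thomas \cite{DFT} showed that it remains bounded for two kinds of outliers. If $G$ is conditioned to have an eigenvalue at $z$ with $|z|>1$, then $\Ov\to |z|^2/(|z|^2-1)$ almost surely. If the outlier is created by adding $t\,ee^*$ to $G$, with $\|e\|=1$ and $t>1$, then $\Ov\to t^4/(t^2-1)^2$. They use a different method for each case, and both methods rely on a product formula that comes from the Gaussian Schur form.

We show that these are two values of one formula, valid for deformations of any rank and for atypical positions of the outlier. We then show that the formula holds for a class of non-Gaussian entries. The difficulty in the second step is that the conditioning event is in general exponentially rare, so that local laws and the usual comparison theorems give no information on it.

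The closest other works are the following. Zhang \cite{Zhang} computed the mean overlap of finite-rank deformations of $G$, at the edge and in microscopic windows around the typical outlier positions. Fyodorov \cite{Fy25} obtained the joint intensity of an eigenvalue and its right eigenvector for $A+G$, analyzed the rank-one outlier, and proposed a way to include the left eigenvector. Bousseyroux and Potters \cite{BP} studied the position and alignment of typical outliers in invariant ensembles. Beyond the Gaussian case, Han \cite{Han} found the exponential rate of the probability that an undeformed i.i.d.\ matrix has an outlier, for complex sharp sub-Gaussian entries and for a class of real ones. We know of no earlier result on the overlap of a non-Gaussian matrix under such a conditioning.

\subsection{Organization}
Let $A$ be a deterministic $N\times N$ matrix and $z$ a point; both may depend on $N$. Write the singular value decomposition
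$$
B:=z-A=\sum_{k=1}^N s_k\,y_kx_k^*,\qquad s_1\le\dots\le s_N,
$$
and set $H=B^*B$, $h_k=s_k^2$,
$$
\kappa=\frac1N\sum_{k\ge2}\frac1{h_k},\qquad \ell=\frac1N\sum_{k\ge2}\log h_k .
$$
Our standing assumption is that, for a fixed $c_0\in(0,1)$,
\begin{equation}\label{A}
\|B\|\le c_0^{-1},\qquad h_2\ge c_0,\qquad \kappa\le1-c_0. \tag{A}
\end{equation}
The last condition is the usual way of saying that $z$ is outside the bulk (see \cite{BC}). Nothing is assumed on $h_1$, so $z$ may be an eigenvalue of $A$. Let $\mu<h_1$ be the unique number such that
$$
\Gamma:=\frac1N(H-\mu)^{-1}\quad\text{has trace }1 .
$$
Finally, let $S=x_1y_1^*+\sum_{k\ge2}(s_1/s_k)\,x_ky_k^*$, which equals $s_1B^{-1}$ when $B$ is invertible, and define
\begin{equation}\label{Omega}
\Omega=\Omega(A,z):=(1-\kappa)\,\frac{|\Tr \Gamma S|^2}{\Tr\Gamma SS^*}\in[0,1].
\end{equation}

Section \ref{sec_gauss} deals with Gaussian noise. We write $\PP_z$ for the law of $A+G$ conditioned on $\{\la_1=z\}$, and $\Ov$ for the overlap of that eigenvalue.

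\begin{theorem}[Gaussian case]\label{thm_gauss}
Assume \eqref{A}. There is $C=C(c_0)$ such that for all $N\ge2$ and $\eps>0$,
$$
\PP_z\big(|\Ov^{-1}-\Omega|>\eps\big)\le N^C\exp\big(-\eps^2N(h_2-\mu)/C\big).
$$
\end{theorem}

Thus $\Ov^{-1}-\Omega\to0$ almost surely, for any coupling of the different sizes, as soon as $N(h_2-\mu)/\log N\to\infty$. If $h_2-\mu$ is bounded below, the error is $O(\sqrt{\log N/N})$.

In Section \ref{sec_rank} we evaluate $\Omega$ for perturbations of finite rank. The rank-one case reads as follows.

\begin{corollary}[Phase transition]\label{cor_one}
Fix $t>0$ and $|z|>1$, and let $A=t\,ee^*$ with $\|e\|=1$. Under $\PP_z$, almost surely,
$$
\Ov^{-1}\longrightarrow
\begin{cases}
1-\dfrac1{|z|^{2}} & \text{if } 2\Re z\le t+t^{-1},\\[3mm]
\Big|1-\dfrac1{z\,(2\Re z-t)}\Big|^2 & \text{if } 2\Re z\ge t+t^{-1}.
\end{cases}
$$
In particular, if $t>1$, then $\Ov\to\infty$ at the point $z_*=\frac14\big(t+\sqrt{t^2+8}\big)\in(1,t)$.
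\end{corollary}

The conditioned constant of \cite{DFT} is the first line, and the perturbed constant is the second line at $z=t$. The point $z_*$ shows that an outlier at a macroscopic distance from the unit disk can be unstable.

Section \ref{sec_univ} contains the main result. Let $\FF=\RR$ or $\CC$, and $\beta=\dim_\RR\FF$. Let $X=(\xi_{ij}/\sqrt N)$, where the $\xi_{ij}$ are i.i.d.\ copies of an $\FF$-valued variable $\xi$ that is \emph{sharp sub-Gaussian} in the sense of \cite{GH}:
\begin{equation}\label{SG}
\E|\xi|^2=1,\qquad \E\, e^{\beta\Re(\bar w\xi)}\le e^{\beta|w|^2/2}\quad(w\in\FF). \tag{SG}
\end{equation}
Examples are random signs, and the normalized uniform laws on a centered real interval, circle or disk. Such matrices may be discrete, so we condition on the event
$$
\mathcal E_r=\{A+X\text{ has an eigenvalue in }D(z,r)\}.
$$

\begin{theorem}[Universality]\label{thm_univ}
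Let $A\in\mathcal M_N(\FF)$ and $z\in\FF$. Assume \eqref{A}, \eqref{SG}, $\Omega\ge c_0$, and
\begin{equation}\label{B}
h_2-\mu\ge c_0,\qquad\text{and either}\quad h_1-\mu\ge c_0\quad\text{or}\quad\|x_1\|_\infty+\|y_1\|_\infty=o(N^{-1/4}). \tag{B}
\end{equation}
For every $\eps>0$ there are $r_0,c>0$ such that, for each fixed $r\in(0,r_0]$ and all large $N$, we have $\PP(\mathcal E_r)>0$ and
$$
\PP\Big(D(z,r)\text{ contains exactly one eigenvalue, and }|\Ov^{-1}-\Omega|\le\eps\ \Big|\ \mathcal E_r\Big)\ge1-e^{-cN}.
$$
Moreover, with $J:=\mu+\frac1N\log\det(H-\mu)-\ell$,
$$
\lim_{r\to0}\limsup_{N\to\infty}\Big|\frac{2}{\beta N}\log\PP(\mathcal E_r)+J\Big|=0 .
$$
\end{theorem}

Eigenvalues are counted with algebraic multiplicity. By a diagonal argument, $\Ov^{-1}-\Omega\to0$ almost surely under the conditioning on $\mathcal E_{r_N}$, for some sequence $r_N\to0$. For instance, a normalized matrix of random signs conditioned to have an eigenvalue near a real point $z>1$ has overlap close to $z^2/(z^2-1)$ there. For $A=0$ one finds $J\to|z|^2-1-\log|z|^2$, the rate of \cite{Han}.

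Section \ref{sec_concl} discusses the scope of these results. Two estimates on determinants are proved in the appendix.

\subsection{Notations and assumptions}
We write $\ip ab=a^*b$ and $n=\beta N/2$. A standard Gaussian variable $\zeta\in\FF$ is isotropic with $\E|\zeta|^2=1$, and $G$ has complex Gaussian entries of variance $1/N$. The symbols $\dd u,\dd v$ denote the uniform probability measure on the unit sphere of $\FF^N$, and $\hat u=u/\|u\|$. For a unit vector $u$, $V_u$ is an $N\times(N-1)$ isometry onto $u^\perp$. The constants $c,C$ depend on $c_0$ and on the law of $\xi$. A factor $N^{O(1)}$ lies between $N^{-C}$ and $N^C$. We may and do assume that $N$ is large.

The eigenvalues of $\Gamma$ are $\gamma_k=1/(N(h_k-\mu))$. Since $1/N\le\gamma_1\le1$, we have $1/N\le h_1-\mu\le1$, and hence $\gamma_2\ge c/N$. We record two consequences of \eqref{A}:
\begin{equation}\label{facts}
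\mu<0\ \Longrightarrow\ \gamma_1\ge c_0\ \text{ and }\ |\mu|\le\frac1{c_0N};\qquad\qquad \max(h_1,\gamma_1)\ge\frac{c_0^2}2 .
\end{equation}
For the first, $\mu<0$ gives $1-\gamma_1\le\kappa$. For the second, $h_1\le c_0^2/2$ gives $\mu/h_k\le c_0/2$ for $k\ge2$, so that $1-\gamma_1\le\kappa/(1-c_0/2)\le1-c_0/2$.

\section{Stability of a conditioned outlier: Gaussian noise}\label{sec_gauss}

We compute the joint law of the two eigenvectors exactly. Up to a polynomial weight, it is the Gibbs measure on the product of two spheres with energy
$$
\Phi(u,v)=\|Bu\|^2+\|B^*v\|^2-|\ip v{Bu}|^2 .
$$
We first analyze this measure, over both fields, since it is needed again in Section \ref{sec_univ}. The starting point is the classical comparison between spherical and Gaussian models; see \cite{MO,DYYY} for its use with partial Schur decompositions.

For any Hermitian matrix $H$ with $0\le H\le c_0^{-2}$, define $\mu,\Gamma,\gamma_k$ as above. Let $\nu_H$ be the probability measure proportional to $e^{-n\ip u{Hu}}\dd u$, and set
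$$
I(H)=1+\mu+\frac1N\log\det(H-\mu)=\max_{x<h_1}\Big(1+x+\frac1N\log\det(H-x)\Big).
$$
Note that $J=I(H)-1-\ell$.

\begin{lemma}[One sphere]\label{lem_sphere}
We have $\int e^{-n\ip u{Hu}}\dd u=N^{O(1)}e^{-nI(H)}$. If $g$ is a centered Gaussian vector of $\FF^N$ with covariance $\Gamma$, then for every Borel set $E$,
\begin{equation}\label{transfer}
\nu_H(E)\le N^C\,\PP\big(\hat g\in E,\ |\|g\|^2-1|\le1/N\big).
\end{equation}
For every matrix $T$ with $\|T\|\le1$ and every $\eps>0$,
\begin{equation}\label{conc}
\nu_H\big(|\ip u{Tu}-\Tr\Gamma T|>\eps\big)\le N^Ce^{-c\eps^2/\gamma_2}.
\end{equation}
\end{lemma}

\begin{proof}
The density of $g$ is $(n/\pi)^n\det(H-\mu)^{\beta/2}e^{-n\ip g{(H-\mu)g}}$. The shell $\{|\|g\|^2-1|\le1/N\}$ has volume $N^{O(1)}(\pi e/n)^n$, and the density varies by a bounded factor along each of its radii. Therefore
$$
\PP\big(\hat g\in E,\ |\|g\|^2-1|\le1/N\big)=N^{O(1)}e^{nI(H)}\int_Ee^{-n\ip u{Hu}}\dd u .
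$$
The first two claims follow once we show that the shell has probability at least $N^{-C}$.

Write $\|g\|^2=\gamma_1|\zeta_1|^2+R$, where $R=\sum_{k\ge2}\gamma_k|\zeta_k|^2$ has mean $m=1-\gamma_1$. Since $\E(R-m)^4\le C(\E(R-m)^2)^2$, both $\{R\le m\}$ and $\{R>m\}$ have probability at least $c$. Let $\zeta'$ be an independent copy of $\zeta$. With probability at least $c^2/2$, we have $R(\zeta)\le m<R(\zeta')$ and all the $|\zeta_k|^2,|\zeta_k'|^2$ are at most $10\log N$. Replace the coordinates of $\zeta$ by those of $\zeta'$ one at a time. Each intermediate sum has the law of $R$, and on this event one of them lies in $[m-10\gamma_1\log N,m]$. So $R$ lies in this interval with probability at least $c/N$. In that case $(1-R)/\gamma_1\in[1,1+10\log N]$, and $|\zeta_1|^2$ falls within $1/N$ of this number with probability at least $N^{-C}$.

For \eqref{conc} we may assume $C/N\le\eps\le2$. Write $g=ax_1+g'$, where $g'$ has covariance $\Gamma'=\Gamma-\gamma_1x_1x_1^*$, so that $\|\Gamma'\|=\gamma_2$ and $\Tr\Gamma'\le1$. We use the Hanson--Wright inequality \cite{RV} and the Gaussian tail bound. Outside an event of probability $Ce^{-c\eps^2/\gamma_2}$, the four quantities
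$$
\ip{g'}{Tg'}-\Tr\Gamma'T,\qquad \|g'\|^2-\Tr\Gamma',\qquad\ip{x_1}{Tg'},\qquad\ip{g'}{Tx_1}
$$
have modulus at most $\eps/20$. On the shell, this forces $||a|^2-\gamma_1|\le\eps/20+1/N$, and then $|\ip{\hat g}{T\hat g}-\Tr\Gamma T|\le\eps$. We conclude by \eqref{transfer}.
\end{proof}

\begin{proposition}[Two spheres]\label{prop_two}
Assume \eqref{A}, and let $\nu$ be the probability measure proportional to $e^{-n\Phi}\dd u\,\dd v$. Then
$$
\iint e^{-n\Phi}\dd u\,\dd v=N^{O(1)}e^{-n(I(H)+1+\ell)},\qquad
\nu\big(\big||\ip vu|^2-\Omega\big|>\eps\big)\le N^Ce^{-c\eps^2/\gamma_2}.
$$
\end{proposition}

\begin{proof}
We have $\Phi=\ip u{Hu}+\ip v{H_uv}$ with $H_u=B(1-uu^*)B^*$. The eigenvalues of $H_u$ satisfy $h_1^u=0$ and $h_{k-1}\le h_k^u\le h_k$ for $k\ge2$. For $x<0$,
$$
1+x+\frac1N\log\det(H_u-x)\le1+\ell-|x|\Big(1-\kappa-\frac1N\Big)\le1+\ell .
$$
At $x=-1/N$ the left side is at least $1+\ell-C(\log N)/N$. Hence $I(H_u)=1+\ell+O((\log N)/N)$, uniformly in $u$. Lemma \ref{lem_sphere} now gives the first claim. It also shows that the law of $u$ under $\nu$ is at most $N^C\nu_H$. Given $u$, the law of $v$ is $\nu_{H_u}$.

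We may assume $C/N\le\eps\le1$. Call $u$ \emph{good} if $|\ip u{Tu}-\Tr\Gamma T|\le c_1\eps$ for $T=x_1x_1^*$, $S$ and $SS^*$, where $c_1=c_1(c_0)$ is small. By \eqref{conc}, $u$ is good except with probability $N^Ce^{-c\eps^2/\gamma_2}$. Fix a good $u$. For a unit vector $w\perp u$ we have $|\ip{x_1}w|^2\le1-|\ip{x_1}u|^2$, so by \eqref{facts},
$$
\ip w{Hw}\ge\max\big(h_1,\ h_2|\ip{x_1}u|^2\big)\ge c .
$$
The numbers $h_2^u,\dots,h_N^u$ are the eigenvalues of $V_u^*HV_u$, so $h_2^u\ge c$. Also $\Tr\Gamma SS^*\ge\max(\gamma_1,h_1/h_N)\ge c$, so $\|S^*u\|\ge c$. Since $B^*S^*=s_1$, the kernel of $H_u$ is spanned by $v_0=S^*u/\|S^*u\|$.

Let $\mu^u,\Gamma^u$ be the parameters attached to $H_u$. By interlacing, $\frac1N\sum_{k\ge2}1/h_k^u=\kappa+O(1/N)$. Since $\mu^u<0$, the argument for \eqref{facts} gives $\mu^u=O(1/N)$. It follows that
$$
\Gamma^u=(1-\kappa)\,v_0v_0^*+O(1/N)
$$
in operator norm, and that $\gamma_2^u\le C/N\le C\gamma_2$. Apply \eqref{conc} to $H_u$ with $T=uu^*$. Except with probability $N^Ce^{-c\eps^2/\gamma_2}$, the quantity $|\ip vu|^2$ is within $\eps/2$ of
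$$
\ip u{\Gamma^uu}=(1-\kappa)\frac{|\ip u{Su}|^2}{\ip u{SS^*u}}+O(1/N)=\Omega+O(c_1\eps+1/N).
$$
The last error is at most $\eps/2$, which concludes the proof.
\end{proof}

In the rest of this section $\FF=\CC$, so $n=N$. Eigenvectors are given independent uniform phases.

\begin{proposition}[Law of the two eigenvectors]\label{prop_exact}
For any matrix $A$, the intensity of the triples (eigenvalue, unit right eigenvector, unit left eigenvector) of $A+G$, with respect to $\dd^2z\,\dd u\,\dd v$, is
$$
c_N\,|\ip vu|^2\,e^{-N\Phi(u,v)}\,D(u,v),\qquad D(u,v)=\E\big|\det(V_v^*BV_u-G')\big|^4 .
$$
Here $c_N$ depends only on $N$, and $G'$ is a Ginibre matrix of size $N-1$ with entries of variance $1/N$.
\end{proposition}

The measure $\PP_z$ on $(u,v)$ is obtained by normalizing this expression at fixed $z$.

\begin{proof}
A matrix $M$ with $Mu=zu$ can be written $M=z-WV_u^*$, with $W$ of size $N\times(N-1)$. By the partial Schur decomposition (see \cite{Fy18} or \cite[Section 3]{Zhang}), Lebesgue measure on matrices with a marked eigenvalue is a constant times
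$$
|\det V_u^*W|^2\,\dd^2z\,\dd u\,\dd W .
$$
The left eigenvector $v$ spans the orthogonal complement of the range of $W$, so $W=V_vW_0$ with $W_0$ square. We claim that $\dd W$ is a constant times $|\det W_0|^2\dd v\,\dd W_0$. Indeed, both measures are invariant under $U(N)$ on the left, and both are multiplied by $|\det T|^{2N}$ under $T\in GL_{N-1}(\CC)$ on the right. These two groups together act transitively on matrices of full rank, which proves the claim.

Next, $|\det V_u^*V_v|=|\ip vu|$, so the total Jacobian is $|\ip vu|^2|\det W_0|^4$. Finally,
$$
\|M-A\|_{\rm HS}^2=\|B-V_vW_0V_u^*\|_{\rm HS}^2=\Phi(u,v)+\|V_v^*BV_u-W_0\|^2_{\rm HS}.
$$
Integrating the density $e^{-N\|M-A\|^2_{\rm HS}}$ over $W_0$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_gauss}]
Let $h_1'\le\dots\le h'_{N-1}$ be the squared singular values of $V_v^*BV_u$. They satisfy $h_{j-1}\le h_j'\le h_{j+1}$, with $h_0=0$. By Lemma \ref{lem_dual} in the appendix,
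$$
D(u,v)=\E\prod_{j=1}^{N-1}\det(h_j'+Q^*Q),
$$
where $Q$ is a $2\times2$ Ginibre matrix with entries of variance $1/N$. Hence
$$
cN^{-4}\prod_{k=2}^{N-2}h_k^2\ \le\ D(u,v)\ \le\ e^{2N\ell}\,\E\, e^{N\kappa\Tr Q^*Q}=\frac{e^{2N\ell}}{(1-\kappa)^4},
$$
so that $D=N^{O(1)}e^{2N\ell}$ uniformly in $(u,v)$.

To handle the weight $|\ip vu|^2$, take $v$ uniform and set $v'=\sqrt{1-N^{-2}}\,v+N^{-1}w$, with $w$ uniform on the unit sphere of $v^\perp$. Then $v'$ is uniform, $N|\Phi(u,v')-\Phi(u,v)|\le C$, and $\E(|\ip{v'}u|^2\mid v)\ge N^{-3}$. This gives $\int|\ip vu|^2\dd\nu\ge cN^{-3}$. Consequently $\PP_z\le N^C\nu$, and Proposition \ref{prop_two} concludes the proof.
\end{proof}

\section{Stability of the outliers of a finite-rank perturbation}\label{sec_rank}

Let $A=UA_0U^*$, where $A_0$ is a fixed $d\times d$ matrix, not necessarily normal, and $U$ is an $N\times d$ isometry. Fix $|z|>1$. Let $s$ be the smallest singular value of $z-A_0$, with unit singular vectors $x,y$ such that $(z-A_0)x=sy$ and $(z-A_0)^*y=sx$. Set
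$$
\sigma^2=\min(s^2,|z|^2-1),\qquad p=1-\frac1{|z|^2-\sigma^2}.
$$

\begin{proposition}\label{prop_rank}
Assume that $s^2>|z|^2-1$, or that the singular value $s$ is simple. Then \eqref{A} holds, $h_2-\mu$ is bounded below, and
$$
\Omega\longrightarrow\Big|\,p\,\ip yx+(1-p)\frac\sigma z\,\Big|^2 .
$$
Condition \eqref{B} holds if $s^2>|z|^2-1$, or if $\max_{i,j}|U_{ij}|=o(N^{-1/4})$.
\end{proposition}

\begin{proof}
The singular values of $B$ are those of $z-A_0$, together with $|z|$ repeated $N-d$ times. The assumption gives $h_2>\sigma^2$, so \eqref{A} holds and $\kappa\to|z|^{-2}$. We have $\mu<s^2$ and $(1-d/N)/(|z|^2-\mu)\le1$, so $\limsup\mu\le\sigma^2$. For fixed $a<\sigma^2$, we have $\frac1N\Tr(H-a)^{-1}\to(|z|^2-a)^{-1}<1$, so eventually $\mu>a$. Thus $\mu\to\sigma^2$, and $h_2-\mu\ge c$.

It follows that $\gamma_k=O(1/N)$ for $k\ge2$. The trace of $\Gamma$ on $(\operatorname{ran}U)^\perp$ tends to $1-p$, so $\gamma_1\to p$. On $(\operatorname{ran}U)^\perp$, $S$ is the scalar $s_1/z$.

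If $s^2>|z|^2-1$, then $p=0$, $h_1-\mu\ge c$, and $\Omega\to1-|z|^{-2}=|\sigma/z|^2$. Otherwise $s_1=s=\sigma$, $x_1=Ux$ and $y_1=Uy$, and
$$
\Tr\Gamma S\to p\ip yx+(1-p)\frac sz,\qquad \Tr\Gamma SS^*\to p+(1-p)\frac{s^2}{|z|^2}=1-\frac1{|z|^2}.
$$
The last limit cancels the factor $1-\kappa$ in \eqref{Omega}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_one}]
Here $s=|z-t|$, and $s^2\le|z|^2-1$ is equivalent to $2\Re z\ge t+t^{-1}$. In that case $(1-p)t=1/(2\Re z-t)$. For $z\ne t$ we have $\ip yx=s/(z-t)$, so the limit of $\Omega$ is
$$
s^2\Big|\frac p{z-t}+\frac{1-p}z\Big|^2=\Big|1-\frac{(1-p)t}{z}\Big|^2 .
$$
For $z=t$ the limit is $p^2$, which agrees with this expression. Theorem \ref{thm_gauss} and the Borel--Cantelli lemma give the convergence. For $t>1$, the polynomial $z(2z-t)-1$ is negative at $(t+t^{-1})/2$ and positive at $t$. Its positive root $z_*$ therefore lies between these points.
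\end{proof}

Because Theorem \ref{thm_gauss} is uniform in $z$, it also applies without conditioning, for $A$ of any rank.

\begin{proposition}\label{prop_uncond}
Let $\mathcal Z$ be a Borel set of points $z$ at which \eqref{A} holds and $h_2-\mu\ge c_0$. With probability at least $1-N^Ce^{-c\eps^2N}$, every eigenvalue $\la\in\mathcal Z$ of $A+G$ satisfies $|\Ov^{-1}-\Omega(A,\la)|\le\eps$. Moreover, under \eqref{A},
$$
\Omega=(1-\kappa)^2|\ip{y_1}{x_1}|^2+O(s_1+1/N).
$$
\end{proposition}

\begin{proof}
The expected number of exceptions is the integral over $\mathcal Z$ of the probability in Theorem \ref{thm_gauss}, against the eigenvalue intensity, whose total mass is $N$. For the second claim, \eqref{facts} gives $-C/N\le\mu\le s_1^2$. For small $s_1$ we then have $\gamma_1=1-\kappa+O(|\mu|)$ and $S=x_1y_1^*+O(s_1)$, which we insert in \eqref{Omega}.
\end{proof}

For $A=t\,ee^*$ with $t>1$, take for $\mathcal Z$ a small disk around $t$. The outlier converges to $t$ almost surely \cite{Tao}, so we recover the perturbed theorem of \cite{DFT}.

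\section{Stability of a conditioned outlier: sub-Gaussian noise}\label{sec_univ}

Throughout this section we assume \eqref{A}, \eqref{B} and \eqref{SG}, and we write $Y=z-A-X=B-X$. Note that \eqref{SG} forces $\xi$ to be centered, with the same covariance as a standard Gaussian variable of $\FF$.

The plan is to compare two probabilities on the exponential scale. The matrix $Y$ is nearly singular with probability at least $e^{-n(J+o(1))}$. It is nearly singular with the wrong angle between its approximate null vectors with probability at most $e^{-n(J+c)}$. Near-singularity is detected by integrating $e^{-nK\|Yu\|^2}$ over $u$. This integral is used in \cite{Han} for the probability of an outlier when $A=0$, in the spirit of \cite{GH}. To reach the overlap, we penalize both vectors at once.

The parameter $K$ is large and fixed while $N\to\infty$. We write $o_K$ for any quantity that is bounded, for $N$ large depending on $K$, by a function of $K$ tending to $0$ as $K\to\infty$. Let
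$$
m=(nK/\pi)^n\,\mathrm{Leb}\ \text{ on }\FF^N,\qquad \Sigma=\big\{u:|\|u\|-1|\le2K^{-1/4}\big\}.
$$
For a Borel subset $E$ of the unit sphere, polar coordinates give
\begin{equation}\label{polar}
m\{u\in\Sigma:\hat u\in E\}=K^ne^{n(1+o_K)}\int_E\dd u .
\end{equation}
Let $\mathcal G$ be the event that $\|X\|\le N$ and that
\begin{equation}\label{good}
\Big|\frac1N\log\det(Y^*Y+\tau)-\ell\Big|\le C\tau\qquad\text{for }\tau=K^{-1/2}\text{ and }\tau=K^{-2}.
\end{equation}
By Lemma \ref{lem_det} and the sub-Gaussian tails of the entries, $\PP(\mathcal G^c)\le e^{-c_KN^{3/2}}$, which is negligible in all that follows. The function $\log\det(Y^*Y+\tau)$ is $\sqrt{N/\tau}$-Lipschitz in the Hilbert--Schmidt norm. So on $\mathcal G$ the bound \eqref{good} persists, with a larger $C$, after a bounded rank-one change of $Y$.

We begin with two lemmata.

\begin{lemma}[Volume near an approximate null vector]\label{lem_vol}
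Let $Y$ be any matrix satisfying \eqref{good}, and $u_0$ a unit vector with $\|Yu_0\|\le2/K$. Let $\mathcal N(u_0)$ be the set of $u$ such that $\|u-u_0\|\le2K^{-1/4}$ and $\|u-u_0\|_\infty\le N^{-1/3}$. Then
$$
\int_{\mathcal N(u_0)}e^{-nK\|Yu\|^2}\dd m(u)\ge e^{-n(\ell+o_K)}.
$$
\end{lemma}

\begin{proof}
Write $u=u_0+w$, pair $w$ with $-w$, and use $\cosh\ge1$. With $\tau=K^{-1/2}$, the integral is at least
$$
e^{-4n/K}\int_{\mathcal N(0)}e^{-nK\ip w{(Y^*Y+\tau)w}}\dd m(w)=e^{-4n/K}\det(Y^*Y+\tau)^{-\beta/2}\,\PP(w\in\mathcal N(0)),
$$
where $w$ is Gaussian with covariance at most $K^{-1/2}/N$. The last probability is at least $1/2$.
\end{proof}

\begin{lemma}[One-sided replacement]\label{lem_lind}
Let $\eta\in(0,1)$ and $\xi'=\sqrt{1+\eta}\,\zeta$, with $\zeta$ standard Gaussian. There is $a_0(\eta)>0$ such that for all $a\in[0,a_0]$ and all $w\in\FF$,
$$
\E\, e^{\beta\Re(\bar w\xi)-\beta a|\xi|^2/2}\le e^{\beta\eta a}\ \E\, e^{\beta\Re(\bar w\xi')-\beta a|\xi'|^2/2}.
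$$
\end{lemma}

\begin{proof}
Write the two expectations as $e^{\beta\Lambda/2}$ and $e^{\beta\Lambda'/2}$. For small $a$,
$$
\Lambda'=\frac{(1+\eta)|w|^2}{1+(1+\eta)a}-\log\big(1+(1+\eta)a\big)\ge\Big(1+\frac\eta2\Big)|w|^2-(1+\eta)a .
$$
If $|w|^2\ge4a/\eta$, then $\Lambda'\ge|w|^2\ge\Lambda$ by \eqref{SG}. Otherwise, a Taylor expansion gives $\Lambda=|w|^2-a+O_\eta(a^{3/2})$, which is at most $\Lambda'+2\eta a$ for small $a$.
\end{proof}

We always take $\eta=K^{-2}$. As a function of the single entry $\xi_{ij}$, the weight $e^{-nK(\|Yu\|^2+\|Y^*v\|^2)}$ is proportional to the integrand of Lemma \ref{lem_lind}, with
$$
a=a_{ij}=K(|u_j|^2+|v_i|^2)
$$
and with $w$ depending on the other entries. For bounded $u,v$ we have $\sum_{i,j}a_{ij}=O(KN)$. So, in an upper bound on the expected weight, all entries with $a_{ij}\le a_0$ may be replaced one by one with copies of $\xi'$, at a total cost $e^{O(N/K)}=e^{no_K}$. The Gaussian expectations are then given by
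\begin{equation}\label{gaussint}
\E\, e^{-nK\|b-\sqrt\rho\,g\|^2}=(1+K\rho)^{-n}\exp\Big(-\frac{nK\|b\|^2}{1+K\rho}\Big),
\end{equation}
where, here and in the next proof, $g$ is Gaussian with covariance $1/N$.

The replacement does not apply to large coordinates of $u$ or $v$. We now show that these have an extra exponential cost.

\begin{proposition}[Delocalization]\label{prop_deloc}
For every fixed $\alpha\in[0,1]$,
$$
\PP\big(\exists u_0:\ \|u_0\|=1,\ \|Yu_0\|\le1/K,\ \|u_0\|_\infty\ge\alpha\big)\le e^{-n(J+c_0\alpha^2/16-o_K)}.
$$
The same bound holds for $Y^*$.
\end{proposition}

\begin{proof}
The assumptions are symmetric under taking adjoints, so we treat $Y$. Let $\tilde B=B+K^{-1}y_1x_1^*$, which is invertible, and let $\tilde Y=\tilde B-X$ and $\tilde H=\tilde B^*\tilde B$. Put $\mathcal U_j=\{u\in\Sigma:|u_j|\ge\alpha/2\}$. By Lemma \ref{lem_vol} for $\tilde Y$ and Markov's inequality, the probability is at most
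\begin{equation}\label{markov}
\PP(\mathcal G^c)+e^{n(\ell+o_K)}\sum_{j=1}^N\int_{\mathcal U_j}\E\big[\mathbf 1_{\|X\|\le N}\,e^{-nK\|\tilde Yu\|^2}\big]\dd m(u).
\end{equation}

\emph{Step 1: reduction to polynomially many densities.} For $u\in\Sigma$, let $L=\{k:K|u_k|^2>a_0\}$, so that $|L|\le C_K$. Let $u^\circ$ be the vector $u\mathbf 1_L$ rounded to a grid of mesh $N^{-5}$. Let $\rho$ be $\|u\mathbf 1_{L^c}\|^2$ rounded up to a multiple of $1/N$. We call $(L,u^\circ,\rho)$ the \emph{type} of $u$. There are at most $N^{C_K}$ types.

When $\|X\|\le N$, replacing $Xu\mathbf 1_L$ by $Xu^\circ$ changes the exponent in \eqref{markov} by $o(1)$. We do so, drop the indicator, and apply Lemma \ref{lem_lind} to the columns outside $L$. By \eqref{gaussint}, rounding up the resulting Gaussian variance costs at most a factor $C_K$. Thus
$$
(nK/\pi)^n\,\E\big[\mathbf 1_{\|X\|\le N}\,e^{-nK\|\tilde Yu\|^2}\big]\le e^{no_K}f(\tilde Bu),
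$$
where $f$ is the Lebesgue density of
$$
W=Xu^\circ+\sqrt{(1+\eta)\rho+K^{-1}}\ g,\qquad g\text{ independent of }X.
$$
This density depends on $u$ only through its type. It suffices to bound $\int_{\mathcal U_j}f(\tilde Bu)\,\dd\mathrm{Leb}(u)$ for each fixed type.

\emph{Step 2: a Chernoff bound.} By \eqref{SG}, $\E\, e^{2n\Re\ip wW}\le e^{nb\|w\|^2}$ for all $w$, with $b=1+CK^{-1/4}$. Let $P$ be a matrix with $0\le P<1$. Take $w=b^{-1/2}P^{1/2}g'$, with $g'$ an independent copy of $g$, and average over $g'$. This gives
$$
\E\, e^{n\ip W{PW}/b}\le\det(1-P)^{-\beta/2}.
$$
Let $\mu_+=\max(\mu,0)$ and $\Theta=\mu_++\frac{c_0}4e_je_j^*$. On $\mathcal U_j$ we have $\ip u{\Theta u}/b\ge\mu+c_0\alpha^2/16-o_K$. Change variables to $\tilde Bu$ and take $P=(\tilde B^{-1})^*\Theta\tilde B^{-1}$. Provided $\tilde H>\Theta$, we obtain
\begin{equation}\label{chernoff}
\int_{\mathcal U_j}f(\tilde Bu)\,\dd\mathrm{Leb}(u)\le e^{-n(\mu+c_0\alpha^2/16-o_K)}\det(\tilde H-\Theta)^{-\beta/2}.
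\end{equation}

\emph{Step 3: the determinant.} The matrix $\tilde H-\mu_+$ is at least $c_0$ on $x_1^\perp$, and its eigenvalue on $x_1$ is at least $h_1-\mu_++K^{-2}$. If $h_1-\mu\ge c_0$, then $\mu\ge0$ by \eqref{facts}. Otherwise $\|x_1\|_\infty\to0$ by \eqref{B}. In both cases $((\tilde H-\mu_+)^{-1})_{jj}\le2/c_0$ for large $N$. Hence $\tilde H>\Theta$, and
$$
\det(\tilde H-\Theta)\ge\tfrac12\det(\tilde H-\mu_+)\ge e^{-o(N)}\det(H-\mu),
$$
where we used $\mu_+-\mu=O(1/N)$ and $h_1-\mu\le1$. Inserting this and \eqref{chernoff} in \eqref{markov} proves the claim.
\end{proof}

\begin{proposition}[Cost of a wrong angle]\label{prop_upper}
For every $\eps>0$ there are $\delta,c>0$ such that, for large $N$, the event
$$
\mathcal B=\big\{\exists\text{ unit }u_0,v_0\in\FF^N:\ \|Yu_0\|\le\delta,\ \|Y^*v_0\|\le\delta,\ \big||\ip{v_0}{u_0}|^2-\Omega\big|>\eps\big\}
$$
has probability at most $e^{-n(J+c)}$.
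\end{proposition}

\begin{proof}
Let $E$ be the set of pairs of unit vectors with $||\ip vu|^2-\Omega|>\eps/2$. By Proposition \ref{prop_two} and \eqref{B}, $\nu(E)\le e^{-c_\eps n}$, with $c_\eps>0$ independent of $K$.

We choose the parameters in the following order. First, $K$ is large in terms of $\eps$. Next, $\alpha\in(0,1]$ satisfies $8K\alpha^2\le a_0(K^{-2})$. Finally, we apply Proposition \ref{prop_deloc} with a parameter $K'\ge K$ that is large in terms of $\alpha$, and set $\delta=1/K'$. The part of $\mathcal B$ where $\|u_0\|_\infty\ge\alpha$ or $\|v_0\|_\infty\ge\alpha$ then has probability at most $2e^{-n(J+c_0\alpha^2/32)}$.

On the rest of $\mathcal B$, the product $\mathcal N(u_0)\times\mathcal N(v_0)$ is contained in
$$
\mathcal U=\big\{(u,v)\in\Sigma^2:\ \|u\|_\infty\le2\alpha,\ \|v\|_\infty\le2\alpha,\ (\hat u,\hat v)\in E\big\}.
$$
By Lemma \ref{lem_vol} for $Y$ and for $Y^*$, this part has probability at most
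\begin{equation}\label{pair}
\PP(\mathcal G^c)+e^{n(2\ell+o_K)}\iint_{\mathcal U}\E\, e^{-nK(\|Yu\|^2+\|Y^*v\|^2)}\,\dd m(u)\,\dd m(v).
\end{equation}
On $\mathcal U$ every $a_{ij}$ is at most $a_0$, so all entries can be made Gaussian. For a Gaussian matrix $X$, the vectors $Xu$ and $V_{\hat u}^*X^*v$ are independent. Use $\|Y^*v\|\ge\|V_{\hat u}^*Y^*v\|$, and apply \eqref{gaussint} and its analogue in dimension $N-1$. The expectation in \eqref{pair} is then at most
$$
K^{-2n}e^{no_K}\exp\big(-n\|B\hat u\|^2-n\|V_{\hat u}^*B^*\hat v\|^2\big)=K^{-2n}e^{no_K}e^{-n\Phi(\hat u,\hat v)}.
$$
By \eqref{polar} and Proposition \ref{prop_two}, the second term of \eqref{pair} is at most
$$
e^{n(2\ell+2+o_K)}\,e^{-n(I(H)+1+\ell)}\,\nu(E)\le e^{-n(J+c_\eps-o_K)}.
$$
Here $o_K$ does not depend on $\alpha$, so $K$ can be chosen at the outset with $o_K\le c_\eps/2$.
\end{proof}

\begin{proposition}[Cost of near-singularity]\label{prop_lower}
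For every fixed $\delta>0$, the smallest singular value of $Y$ satisfies $\PP(s_1(Y)\le\delta)\ge e^{-n(J+o(1))}$.
\end{proposition}

\begin{proof}
We bound the expectation of $Z=\int_\Sigma e^{-nK\|Yu\|^2}\dd m(u)$ from both sides.

\emph{Lower bound.} Write $g=ax_1+g'$ in Lemma \ref{lem_sphere}. By \eqref{B}, the coordinates of $g'$ and $Bg'$ have variance $O(1/N)$. The same holds for $g$ and $Bg$ if $h_1-\mu\ge c_0$. In the other case of \eqref{B}, we use that $|a|\le2$ on the shell. By \eqref{transfer}, there is therefore a set $E$ with $\nu_H(E)\ge1/2$ on which $\|u\|_\infty$ and $\|Bu\|_\infty$ are uniformly $o(N^{-1/4})$.

Let $u\in\Sigma$ with $\hat u\in E$. The rows of $X$ are independent, so $\E\, e^{-nK\|Yu\|^2}=\prod_i\psi(b_i)$, where
$$
b_i=\sqrt N(Bu)_i,\qquad\psi(b)=\E\exp\Big(-\frac{\beta K}2\Big|b-\sum_j\xi_ju_j\Big|^2\Big).
$$
Note that $|b_i|\,\|u\|_\infty=o(1)$. We claim that, uniformly for $b$ among the $b_i$,
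\begin{equation}\label{row}
\frac2\beta\log\psi(b)\ge-\log K-|b|^2-o_K\,(1+|b|^2).
\end{equation}
For $|b|\le K$, Lyapunov's central limit theorem shows that $\psi(b)$ is uniformly equivalent to its Gaussian value
$$
(1+K\|u\|^2)^{-\beta/2}\exp\Big(-\frac{\beta K|b|^2}{2(1+K\|u\|^2)}\Big),
$$
which gives \eqref{row}. For $|b|>K$, tilt the law of $\xi_j$ by $e^{\beta\Re(\bar w_j\xi_j)}$, with $w_j=b\bar u_j/\|u\|^2=o(1)$. The tilted variable has mean $w_j+O(|w_j|^2)$ and variance at most $2$. Its relative entropy is $\frac\beta2|w_j|^2(1+o(1))$. So $\sum_j\xi_ju_j$ has tilted mean $b+o(|b|)$, and Jensen's inequality gives
$$
\frac2\beta\log\psi(b)\ge-(1+o(1))\frac{|b|^2}{\|u\|^2}-K\big(2\|u\|^2+o(|b|^2)\big).
$$
Since $K\le|b|^2/K$, this proves \eqref{row}. Summing over $i$, then using \eqref{polar} and Lemma \ref{lem_sphere}, we get
$$
\E Z\ge e^{n(1-o_K)}\int_Ee^{-n\ip u{Hu}}\dd u\ge e^{-n(J+\ell+o_K)}.
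$$

\emph{Upper bound.} For $u\in\Sigma$ and $\tau=K^{-2}$,
$$
K\|Yu\|^2\ge(K-\sqrt K)\ip u{(Y^*Y+\tau)u}-\frac4K+\frac{\sqrt K}2s_1(Y)^2 .
$$
Integrating over the whole space gives $Z\le\exp\big(-n(\ell-o_K+\sqrt K s_1(Y)^2/2)\big)$ on $\mathcal G$. In any case $Z\le m(\Sigma)\le(CK)^n$. Comparing the two bounds,
$$
e^{-n(J+o_K)}\le\PP(s_1(Y)\le\delta)+e^{-n\sqrt K\delta^2/2}+(CK)^n\,\PP(\mathcal G^c).
$$
Since $J$ is bounded, the last two terms are negligible for large $K$. We let $N\to\infty$, then $K\to\infty$.
\end{proof}

It remains to pass from small singular values to eigenvalues.

\begin{proof}[Proof of Theorem \ref{thm_univ}]
We may assume $\eps\le c_0$. Take $\delta$ and $\mathcal B$ from Proposition \ref{prop_upper}, applied with $\eps/2$, and let $\theta=\sqrt{c_0/2}$. Suppose that $\mathcal B$ does not occur and that $s_1(Y)\le\delta$. Let $u,v$ be unit vectors with $Yu=s_1(Y)v$ and $Y^*v=s_1(Y)u$. Then
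$$
\big||\ip vu|^2-\Omega\big|\le\eps/2,\qquad\text{so}\qquad|\ip vu|\ge\theta .
$$
Moreover $s_2(Y)>\delta$. Otherwise, the span of the first two right singular vectors would contain a unit vector orthogonal to $v$, and this pair would realize $\mathcal B$.

For complex $w$ with $|w|\le\delta/2$, write $Y+w$ in the bases $(u,V_u)$ and $(v,V_v)$. Its block $V_v^*(Y+w)V_u$ has an inverse of norm at most $2/\delta$, and the off-diagonal blocks have norm at most $|w|$. The Schur complement is thus analytic in $w$, and differs from $w\ip vu$ by at most $s_1(Y)+2|w|^2/\delta$. By Rouch\'e's theorem, outside $\mathcal B$,
\begin{equation}\label{rouche}
0<\rho\le\frac{\theta\delta}8,\quad s_1(Y)\le\frac{\theta\rho}2\quad\Longrightarrow\quad D(z,\rho)\text{ contains exactly one eigenvalue of }A+X.
\end{equation}

Let $r\le r_0:=\min(\theta^2\delta/16,\ \eps\delta/4)$. By \eqref{rouche} with $\rho=r$, and Propositions \ref{prop_upper} and \ref{prop_lower},
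$$
\PP(\mathcal E_r)\ge\PP\big(s_1(Y)\le\theta r/2\big)-\PP(\mathcal B)\ge e^{-n(J+o(1))}.
$$
Hence $\PP(\mathcal B\mid\mathcal E_r)\le e^{-cN}$.

On $\mathcal E_r\setminus\mathcal B$ we have $s_1(Y)\le r$. By \eqref{rouche} with $\rho=\theta\delta/8$, the eigenvalue in $D(z,r)$ is unique and simple. Its unit eigenvectors $u',v'$ satisfy $\|Yu'\|\le r$ and $\|Y^*v'\|\le r$. Since $s_2(Y)>\delta$, they are within $r/\delta$ of the lines $\CC u$ and $\CC v$ respectively. Therefore
$$
|\Ov^{-1}-\Omega|\le\eps/2+2r/\delta\le\eps .
$$
Finally, Proposition \ref{prop_deloc} with $\alpha=0$ gives $\PP(\mathcal E_r)\le e^{-n(J-o_K)}$ for $r\le1/K$. Together with the lower bound above, this proves the last claim.
\end{proof}

\section{Conclusion: mechanism and scope}\label{sec_concl}

The two constants of \cite{DFT} belong to the two phases of the spherical model $\nu_H$. In the first phase $\gamma_1\to0$, and the eigenvector is spread over all singular directions of $z-A$. In the second it condenses on the lowest one, with mass $p$ in the finite-rank case. The spread part and the condensed part contribute additively to $\Tr\Gamma S$, and the instability at $z_*$ is an exact cancellation between them.

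Several cases are not covered. Theorem \ref{thm_gauss} gives no information when $h_2-\mu=O((\log N)/N)$, as happens when the eigenvector condenses on a repeated singular value. Theorem \ref{thm_univ} excludes the zeros of $\Omega$ and the non-real points $z$ for real matrices, and it does not quantify how fast $r$ may tend to zero. Without \eqref{SG}, the rate $J$ is already non-universal for $A=0$ \cite[Remark 1.8]{Han}, and we make no claim about the overlap.

\section{Appendix: two estimates on determinants}

The first statement is a known duality (see \cite{Grela,LZ}). We include a short proof by the diffusion method of \cite{Grela}.

\begin{lemma}\label{lem_dual}
For square complex matrices $B$ and $R$, of possibly different sizes, let $\mathcal D(B,R)=\prod_{i,a}(h_i+r_a)$, where $h_i$ and $r_a$ are the eigenvalues of $B^*B$ and $R^*R$. If $G$ and $Q$ are complex Ginibre matrices of the corresponding sizes, with entries of variance $1/N$, then
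$$
\E\,\mathcal D(B+G,R)=\E\,\mathcal D(B,R+Q).
$$
\end{lemma}

\begin{proof}
The function $\mathcal D$ is a polynomial in the entries and their conjugates. The two sides are $e^{\Delta_B/N}\mathcal D$ and $e^{\Delta_R/N}\mathcal D$, where $\Delta_B=\sum_{i,j}\partial_{B_{ij}}\partial_{\bar B_{ij}}$. These Laplacians commute, so it suffices to prove $\Delta_B\mathcal D=\Delta_R\mathcal D$. On symmetric functions of the $h_i$, the operator $\Delta_B$ acts as the generator of the Laguerre process \cite{KO},
$$
\sum_i(h_i\partial_i^2+\partial_i)+2\sum_{i\ne j}\frac{h_i}{h_i-h_j}\partial_i .
$$
Symmetrizing the last sum in $(i,j)$, we find
$$
\frac{\Delta_B\mathcal D}{\mathcal D}=\sum_{i,a}\frac1{h_i+r_a}+\sum_i\sum_{a\ne b}\frac{h_i}{(h_i+r_a)(h_i+r_b)}+\sum_a\sum_{i\ne j}\frac{r_a}{(h_i+r_a)(h_j+r_a)} .
$$
This expression is symmetric under the exchange of $h$ and $r$.
\end{proof}

\begin{lemma}\label{lem_det}
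Assume \eqref{A} and \eqref{SG}, and let $F(Y)=\log\det(Y^*Y+\tau)$ with $\tau\in(0,1]$ fixed. There are $C=C(c_0)$ and $c_\tau>0$ such that, for large $N$,
$$
\PP\big(|F(B-X)-N\ell|>C\tau N\big)\le e^{-c_\tau N^{3/2}}.
$$
\end{lemma}

\begin{proof}
\emph{The mean for complex Gaussian entries.} Apply Lemma \ref{lem_dual} with the scalar $R=\sqrt\tau$, and put $x=|\sqrt\tau+Q|^2$. Since $\kappa x\le(1-c_0^2)|Q|^2+C\tau$,
$$
\E\, e^{F(B-G)}=\E\prod_k(h_k+x)\le e^{N\ell}\,\E\big[(h_1+x)e^{N\kappa x}\big]\le Ce^{N\ell+CN\tau}.
$$
By Jensen's inequality, $\E F(B-G)\le N\ell+CN\tau+C$.

For the lower bound, let $B'=B+y_1x_1^*$. The function $w\mapsto\log|\det(B'-wG)|$ is subharmonic, and the law of $G$ is invariant under phases. Hence $\E F(B'-G)\ge\log|\det B'|^2\ge N\ell$. As $F$ is $\sqrt{N/\tau}$-Lipschitz, $\E F(B-G)\ge N\ell-o(N)$.

\emph{The mean for general entries.} We use \cite[Theorem 1.1]{DS}. It states that if the empirical spectral law of $BB^*$ converges, then that of $(B-X)(B-X)^*$ converges almost surely, for real or complex i.i.d.\ entries $\xi_{ij}$ of variance one, to a deterministic limit that does not depend on their law. The bound $\E\frac1N\|B-X\|_{\rm HS}^2\le C$ gives uniform integrability of the logarithm. Arguing along subsequences, we get $\E F(B-X)=\E F(B-G)+o(N)$.

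\emph{Concentration.} We follow \cite{GZ}. The function $s\mapsto\log(s^2+\tau)$ has an integrable second derivative, so it is a difference of two even convex Lipschitz functions. Thus $F(B-X)$ is a difference of two convex $C_\tau$-Lipschitz functions of $(\xi_{ij})$. Replace each $\xi_{ij}$ by $\xi_{ij}\mathbf 1_{|\xi_{ij}|\le N^{1/4}}$. For the truncated entries, Talagrand's convex concentration inequality bounds the probability of a deviation $\tau N$ from the mean by $e^{-c_\tau N^{3/2}}$.

The truncation changes $F$ by at most $C_\tau T^{1/2}$, where $T=\sum_{i,j}|\xi_{ij}|^2\mathbf 1_{|\xi_{ij}|>N^{1/4}}$. Since $\E\, e^{c|\xi|^2}<\infty$, we have $\E\, e^{cT}=e^{o(N^2)}$. So this change has mean $o(N)$, and it exceeds $\tau N$ with probability at most $e^{-c_\tau N^2}$.
\end{proof}

\end{document}
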